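# Pointwise Surrogates for AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rankers are usually trained by minimizing a pairwise surrogate of the area under the ROC curve (AUC). For the exponential loss, the same ranker also minimizes a pointwise loss with one extra parameter, which is the equivalence between AdaBoost and RankBoost. We determine which other pairwise losses admit such an equivalence. The pointwise loss may be any convex or identifiable loss with finitely many parameters, followed by any decoding map. In every dimension $d\ge2$, a convex pairwise loss has a pointwise equivalent if and only if it is a polynomial plus a multiple of one exponential. This rules out the logistic, hinge and squared hinge losses, and we rule out the AUC itself as well. For the square loss, the least number of parameters lies between $(d^2+3d)/2-2$ and $d^2+3d$, although $d+1$ suffice when the class proportion is known. For a polynomial of degree $n$ it is of order $d^n$. Like the decomposition of Lei and Ying (2019), several of the proofs make a pairwise risk pointwise by freezing a few expectations, and none assumes smoothness of the pointwise loss.

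## 1 Introduction

The AUC of a scoring function is the chance that it orders a positive and a negative example correctly. It is the standard criterion in bipartite ranking and in classification with a rare class. Let $\rho$ be the distribution of an example $z=(x,y)\in\mathbb R^d\times\{\pm1\}$, and let $p=\Pr(y=1)$. A linear ranker $x\mapsto w^\top x$ is trained by minimizing
$$
f(w;\rho)=\mathbb E\big[\phi(w^\top(x-x'))\mid y=1,\ y'=-1\big],\tag{1.1}
$$
where $z,z'$ are independent. The step loss $\phi_{01}(s)=\mathbb I_{[s<0]}$ gives $f=1-\mathrm{AUC}$. In practice it is replaced by a convex loss.

Most tools of machine learning are built for a *pointwise* risk $\mathbb E[\ell(r,z)]$, which is linear in $\rho$. The risk (1.1) is not linear in $\rho$. Nevertheless, its minimizer can sometimes be read off the minimizer of a pointwise risk. Rudin and Schapire (2009) showed this for $\phi(s)=e^{-s}$, where an intercept is the only extra parameter. Ertekin and Rudin (2011) extended the equivalence to the P-norm push and pointed out that none was established for the logistic loss.

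This leads to the question we answer: *for which $\phi$ can the best linear ranker be found by minimizing a single pointwise loss, and with how many parameters?* It is the case of bipartite ranking in the problem of Frongillo, Kash and Becker (2016), who ask how many parameters risk minimization needs to compute a given statistic.

### 1.1 Related Work

Earlier work falls into three groups.

The first group bounds the ranking regret by the regret of a pointwise loss (Kotłowski et al., 2011; Agarwal, 2014; Gao and Zhou, 2015). Both regrets are measured against all measurable scorers. These bounds therefore do not identify the best *linear* ranker when the linear model is misspecified. The exact equivalences cited above do, but they rely on the factorization of the exponential.

The second group removes the pairs from the square loss by other means. Gao et al. (2013) store both class covariances, which takes order $d^2$ numbers. Ying et al. (2016) use $d+3$ variables, but maximize over one of them. Lei and Ying (2019) obtain a convex pointwise loss into which running estimates of $p$ and of the class means are plugged. These works do not say whether the maximization or the plug-in step can be avoided.

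The third group proves lower bounds on the dimension of a surrogate (Ramaswamy and Agarwal, 2016; Frongillo and Kash, 2021; Finocchiaro et al., 2021). The usual method shows that a level set of the target contains no large affine set. For the square loss it cannot prove a bound above $d+3$, as we explain in Section 2.

Two other works are close to our method. For smooth losses, Fissler and Ziegel (2016) derive an integrability condition from the symmetry of the Hessian. Jia (2026) compares different affine pieces of a Bayes risk, and shows that central moments can need arbitrarily more parameters than estimating equations. We also compare different affine pieces, and our main tool is a nonsmooth form of the integrability condition.

### 1.2 Main Contributions

Our question is motivated by the square-loss decomposition of Lei and Ying (2019): once a few expectations are frozen, the pairwise risk becomes pointwise, with weights that depend on the frozen values. We differentiate with respect to a frozen value. This produces a new expectation that every pointwise equivalent must keep fixed, and further differentiation produces more. Table 1 shows the outcome.

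| Pairwise loss | Parameters of a pointwise equivalent | Source |
|---|---|---|
| exponential | at most $d+1$ | Rudin and Schapire (2009) |
| square | between $(d^2+3d)/2-2$ and $d^2+3d$ | Corollary 7 |
| polynomial of fixed degree $n$ | $\Theta(d^n)$ | Theorem 6 |
| polynomial plus one exponential | finite | Theorem 3 |
| any other convex loss | infinite | Theorem 3 |
| step loss (the AUC) | infinite | Theorem 5 |

*Table 1: The least number of parameters in dimension $d\ge2$.*

The technical difficulty is that a Bayes risk is an arbitrary concave function, whose second derivative may be a singular measure. We handle it with a partial Legendre transform and the chain rule for functions of bounded variation (Proposition 10). Our contributions are as follows.

- We characterize the convex pairwise losses that have a pointwise equivalent. Among non-increasing losses, only the exponential has one.
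- For polynomial losses we find the number of parameters up to a factor $2+o(1)$ as $d\to\infty$. In particular, no pointwise minimization with $o(d^2)$ parameters can replace the saddle point or plug-in formulations of the square loss.
- We prove a differentiation rule for the flat directions of an arbitrary convex function, which gives lower bounds beyond the reach of the level set method.

**Organization of the paper.** Section 2 formulates the problem and gives the decompositions. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendix lists the classical facts we use.

## 2 Problem Formulation

Apart from $\phi_{01}$, we consider losses of the following kind.

**Assumption 1.** The function $\phi:\mathbb R\to[0,\infty)$ is convex, and $\phi(s)<\phi(0)$ for some $s>0$.

Let $\mathcal P_\phi$ be the set of compactly supported $\rho$ with $0<p<1$ for which $f(\cdot;\rho)$ has a unique minimizer $w(\rho)$, and $w(\rho)\neq0$. For $\phi_{01}$ we minimize over the unit sphere. A ranking depends only on the direction of $w$, so we ask a surrogate to recover only the direction.

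**Definition 1.** A *pointwise equivalent of $\phi$ with $k$ parameters* consists of a set $\mathcal R\subseteq\mathbb R^k$, a loss $\ell(r,z)$ and a map $\psi:\mathcal R\to\mathbb R^d$. For every $\rho\in\mathcal P_\phi$, the risk $R(r,\rho)=\mathbb E_\rho[\ell(r,z)]$ must attain its minimum over $\mathcal R$, and every minimizer must satisfy $\psi(r)=w(\rho)/\|w(\rho)\|_2$. We also require one of two conditions.

1. *Convexity:* $\mathcal R$ is convex and $\ell(\cdot,z)$ is convex for every $z$.
2. *Identifiability:* for every $r$ there is an $\mathbb R^k$-valued function $V_r$ such that, for $\rho\in\mathcal P_\phi$, the point $r$ minimizes $R(\cdot,\rho)$ exactly when $\mathbb E_\rho[V_r(z)]=0$.

The functions $\ell(r,\cdot)$ and $V_r$ are assumed measurable and locally bounded. We write $k_\phi(d)$ for the least such $k$, and $k_\phi(d)=\infty$ if there is none.

Both conditions are standard. Some condition is needed, since otherwise a whole distribution can be encoded in one real number (Frongillo and Kash, 2021). We do not require $\ell$ to be a function of a score, nor $\psi$ to be continuous.

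To explain the idea, take $\phi(s)=(1-s)^2$ and let $\mu_\pm$ be the class means. Proposition 1 of Lei and Ying (2019), divided by $p(1-p)$, reads
$$
f(w;\rho)=\mathbb E\Big[\frac{\mathbb I_{[y=1]}}{p}\big(w^\top(x-\mu_+)\big)^2+\frac{\mathbb I_{[y=-1]}}{1-p}\big(w^\top(x-\mu_-)\big)^2\Big]+\big(1-w^\top(\mu_+-\mu_-)\big)^2 .
$$
Once $p$, $w^\top\mu_+$ and $w^\top\mu_-$ are frozen, the equation $\nabla f(w)=0$ is linear in $\rho$. Each level set of $w(\rho)$ is thus a union of affine sets of codimension at most $d+3$. The obstruction to a small surrogate lies elsewhere: the weights $1/p$ and $1/(1-p)$ move in opposite directions as $p$ changes. The next proposition extends this structure to all polynomials and recalls the exponential case.

**Proposition 2.**

(a) Let $\phi$ be a polynomial of even degree $n\ge2$ with leading coefficient $c_n$. Then
$$
f(w;\rho)=c_n\,\mathbb E\Big[\Big(\frac{\mathbb I_{[y=1]}}{p}+\frac{\mathbb I_{[y=-1]}}{1-p}\Big)(w^\top x)^n\Big]+f_{<n}(w;\rho),
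$$
where $f_{<n}$ depends on $\rho$ only through the class-conditional moments of order less than $n$.

(b) (Rudin and Schapire, 2009) For $\lambda\ne0$, let $\tau_\rho(w)=\min_{c\in\mathbb R}\frac12\mathbb E[e^{y(\lambda w^\top x+c)}]$. The minimizing $c$ is unique, and
$$
\tau_\rho(w)^2=p(1-p)\,\mathbb E\big[e^{\lambda w^\top(x-x')}\mid y=1,\ y'=-1\big].
$$

*Proof.* For (a), expand $\phi(w^\top x-w^\top x')$ and use independence. The only terms of degree $n$ in $x$ or in $x'$ are $c_n(w^\top x)^n$ and $c_n(w^\top x')^n$.

For (b), put $A_\pm=\mathbb E[e^{\pm\lambda w^\top x}\mathbb I_{[y=\pm1]}]$. Then $\frac12(e^cA_++e^{-c}A_-)\ge\sqrt{A_+A_-}$, with equality for exactly one $c$. $\square$

## 3 Main Results

Throughout, $d\ge2$.

### 3.1 General Losses

**Theorem 3.** Under Assumption 1, $k_\phi(d)<\infty$ if and only if
$$
\phi(s)=q(s)+be^{\lambda s}\quad\text{for a polynomial } q\text{ and real numbers } b,\lambda.\tag{3.1}
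$$

Margin losses are non-increasing, and for them the answer is simpler.

**Corollary 4.** Let $\phi$ be non-increasing and satisfy Assumption 1. If $\phi(s)=a+be^{\lambda s}$ with $b>0>\lambda$, then $k_\phi(d)\le d+1$. Otherwise $k_\phi(d)=\infty$. In particular, the logistic, hinge and squared hinge losses have no pointwise equivalent.

Indeed, such a $\phi$ is bounded on $[0,\infty)$, so (3.1) forces the exponential form. The bound $d+1$ is Proposition 2(b). The negative answer also holds for the AUC itself.

**Theorem 5.** For the step loss, $k_{\phi_{01}}(d)=\infty$.

Both theorems are proved in Section 4.3.

### 3.2 Polynomial Losses

A polynomial satisfying Assumption 1 has even degree. Storing all its moments gives a pointwise equivalent, and this is nearly the best one can do.

**Theorem 6.** Let $\phi$ be a polynomial of degree $n$ satisfying Assumption 1. Then
$$
\binom{d+n-1}{n}+d-2\ \le\ k_\phi(d)\ \le\ 2\binom{d+n}{n}-2 .
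$$

**Corollary 7.** For the square loss, $\frac12(d^2+3d)-2\le k_\phi(d)\le d^2+3d$.

Theorem 6 is proved in Section 4.4. If $p$ is known, least squares with an intercept and class weights $1/p$ and $1/(1-p)$ recovers the optimal direction for the square loss with $d+1$ parameters. The quadratic cost is therefore caused by one unknown number.

## 4 Proofs

Section 4.1 turns a pointwise equivalent into a convex function with many flat directions. Section 4.2 proves the differentiation rule. Sections 4.3 and 4.4 apply it.

### 4.1 Flat Directions of the Bayes Risk

Let $G$ be a finite convex function on an open convex subset $U$ of a finite-dimensional space $\mathbb V$. Define
$$
L(\theta)=\{v\in\mathbb V:\ G\text{ is affine on }[\theta-\epsilon v,\theta+\epsilon v]\text{ for some }\epsilon>0\}.
$$
Let $g$ be a subgradient at $\theta$, and let $C$ be the convex set of minimizers of $G-g$. Then $L(\theta)=\{v:\theta\pm\epsilon v\in C\text{ for some }\epsilon>0\}$. Hence $L(\theta)$ is a subspace, and $G$ is affine near $\theta$ on $\theta+L(\theta)$. Let $N(\theta)\subseteq\mathbb V^*$ be the annihilator of $L(\theta)$.

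We call a smooth function $\gamma$ *adapted* if it is constant on every segment on which $G$ is affine. In that case $d\gamma(\theta)\in N(\theta)$ for all $\theta$.

A *family* is a finite mixture $\rho_\theta=\sum_i\pi_i(\theta)\rho_i\in\mathcal P_\phi$, $\theta\in U$, of compactly supported distributions, with weights that are positive and affine in $\theta$.

**Lemma 8.** Given a family and a pointwise equivalent with $k$ parameters, let $G(\theta)=-\min_rR(r,\rho_\theta)$. Then $G$ is convex and $\dim N(\theta)\le k$ for all $\theta$. Moreover, the direction of $w(\rho_\theta)$ is constant on every segment on which $G$ is affine.

*Proof.* The function $G$ is a maximum of affine functions. If it is affine on a segment, a parameter that is optimal at an interior point is optimal on the whole segment. Applying $\psi$ gives the last claim.

Let $r$ be optimal at $\theta$. In the convex case, Lemma A.1(a) gives subgradients $g_i$ of $R(\cdot,\rho_i)$ at $r$ with $\sum_i\pi_i(\theta)g_i=0$. In the identifiable case the same equation holds with $g_i=\mathbb E_{\rho_i}[V_r]$. In both cases $r$ is optimal at every $\theta'\in U$ with $\sum_i\pi_i(\theta')g_i=0$. These are $k$ affine equations, and $G$ is affine on their solution set. $\square$

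The second paragraph is the level set argument of Frongillo and Kash (2021) and Finocchiaro et al. (2021). All our families are perturbations of one base distribution.

**Lemma 9.** Let $\phi$ satisfy Assumption 1 or equal $\phi_{01}$. There is a distribution $\nu_0$ with a smooth, compactly supported density such that $f_0(w)=\int\phi(w^\top x)\,d\nu_0$ has the unique minimizer $e_1$, with positive definite Hessian there. For $\phi_{01}$, uniqueness refers to the sphere, and derivatives are taken in the chart $w_1=1$.

*Proof.* Take a smooth radial density that is positive exactly on the open unit ball, and shift it by $\Delta e_1$ with $0<\Delta<1$. Using $w^\top x$ as a variable of integration shows that $f_0$ is smooth on $w\ne0$.

For $\phi_{01}$ we have $f_0(w)=F(-\Delta w_1/\|w\|_2)$, where $F'>0$ on $(-1,1)$. The claim follows.

Under Assumption 1, $f_0$ is coercive because $0$ is interior to the support. Its derivative at $0$ in the direction $e_1$ is $\phi'_+(0)\mathbb E[x_1^+]-\phi'_-(0)\mathbb E[x_1^-]$, which is negative for $\Delta$ near $1$. So there is a minimizer $w_0$, and $f_0(w_0)<f_0(0)$.

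Let $I$ be the range of $w_0^\top x$ on the shifted open ball. The measure $\phi''$ charges $I\setminus\{0\}$. Otherwise $t\mapsto f_0(tw_0)$ would be affine on $[0,1]$ with negative slope, contradicting $\nabla f_0(w_0)=0$. For $v\ne0$,
$$
v^\top\nabla^2f_0(w_0)v=\frac1{\|w_0\|_2}\int\Big(\int_{w_0^\top x=s}(v^\top x)^2\nu_0(x)\Big)\phi''(ds),
$$
and the inner integral is positive for $s\in I\setminus\{0\}$. So the Hessian is positive definite and $w_0$ is unique. A linear change of variables gives $w_0=e_1$. $\square$

We take $\nu_0$ as the positive class and $\delta_0$ as the negative class, and mix in small amounts of other distributions. Whenever $\phi$ is not smooth, the positive class will keep a smooth density. The implicit function theorem then gives a smooth critical point $w(\theta)$ near $e_1$ with positive definite Hessian. It is the unique minimizer, by convexity or, for $\phi_{01}$, by compactness of the sphere.

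By Lemma 8, the functions $\gamma_i(\theta)=w_i(\theta)/w_1(\theta)$, $2\le i\le d$, are adapted. Differentiating $\nabla_wf=0$ gives
$$
d\gamma_i=-\partial_{a_i}d_\theta f,\qquad a_i=(\nabla_w^2f)^{-1}\nabla_w(w_i/w_1),\tag{4.1}
$$
where $\partial_a$ is the derivative in $w$ along $a$. The matrix $(\partial_{a_i}(w_l/w_1))_{i,l}$ is positive definite. In particular, $w,a_2,\dots,a_d$ is a basis of $\mathbb R^d$.

### 4.2 A Differentiation Rule

For a subspace $S\subseteq\mathbb V$, put $L_S=L\cap S$ and let $N_S\subseteq S^*$ be its annihilator. Thus $N_S(\theta)$ consists of the restrictions to $S$ of the elements of $N(\theta)$. We write $d_S\gamma\in S^*$ and $d_S^2\gamma:S\to S^*$ for derivatives along $S$.

A property holds for *generic* $\theta$ if it holds outside a meagre set. By Baire's theorem, finitely many generic properties hold simultaneously at some point.

**Proposition 10.** Let $G$ be any finite convex function on $U$, and let $\gamma$ be adapted.

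(a) Suppose $d_S\gamma\neq0$ on $U$, and let $E(\theta):\mathbb R^m\to S^*$ be linear and smooth in $\theta$. For generic $\theta$ there is $v\in S$ with $d\gamma(v)=1$ such that, for all $c\in\mathbb R^m$,
$$
Ec\in N_S\quad\Longrightarrow\quad(\partial_vE)c\in N_S+\operatorname{ran}E+\operatorname{ran}d_S^2\gamma .\tag{4.2}
$$

(b) Let $t$ be a nonzero linear form on $\mathbb V$. For generic $\theta$ there is $v\in\mathbb V$ with $t(v)=1$ and $\partial_vd\gamma\in N(\theta)$.

For smooth $G$ with a Hessian of constant rank, $N(\theta)$ is the tangent space of the manifold of gradients of $G$. Part (a) then expresses the fact that the Lie bracket of two tangent fields is tangent. The general case needs two lemmas.

**Lemma 11.** Every nonempty open subset of $U$ contains an open ball $B$ with the following properties. Let $j=\min_B\dim L_S$ and $B_*=\{\theta\in B:\dim L_S(\theta)=j\}$.

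(i) The set $B_*$ is a dense $G_\delta$ subset of $B$.

(ii) If $\theta_i\in B_*$, $\theta_i\to\theta\in B$ and $L_S(\theta_i)\to L'$, then $L'\subseteq L_S(\theta)$. In particular, $L_S$ is continuous on $B_*$.

These properties pass to smaller balls.

*Proof.* Choose $B$ to maximize $j$. Then $B_*$ is dense. For each $\epsilon>0$, consider the points at distance at least $2\epsilon$ from $\partial B$ that are centres of a $(j+1)$-dimensional disc of radius $\epsilon$, parallel to $S$, on which $G$ is affine. This set is closed, and $B\setminus B_*$ is a countable union of such sets. This proves (i).

For (ii), it suffices by continuity of $G$ to show that $G$ is affine on all of $B\cap(\theta+L_S(\theta))$ when $\theta\in B_*$. Let $C$ be as in Section 4.1. If the claim fails, then $C\cap(\theta+L_S(\theta))$ has a relative boundary point $\theta'\in B$. The point $\theta$ is interior to a segment in $C$ that ends at $\theta'$, so convexity of $C$ gives $L_S(\theta')\subseteq L_S(\theta)$. The inclusion is strict because $\theta'$ is a boundary point. This contradicts the minimality of $j$. $\square$

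**Lemma 12.** In the setting of Proposition 10(a), let $B$ be as in Lemma 11. Suppose that $\{c:E(\theta)c\in N_S(\theta)\}$ has constant dimension on $B_*$. Then the conclusion of Proposition 10(a) holds at some point of $B_*$.

*Proof.* The case $j=0$ is trivial. Fix $\theta_0\in B_*$ and work inside $\theta_0+S$, dropping the subscript $S$. Choose an inner product and coordinates $\theta=(\sigma,u)\in L(\theta_0)^\perp\times L(\theta_0)$ with $\theta_0=0$. Since $\gamma$ is adapted, $\nabla_\sigma\gamma(0)\ne0$.

Let $T$ be a small closed ball about $\sigma=0$ on which $\nabla_\sigma\gamma(\cdot,0)\neq0$. We use the partial Legendre transform, a classical device for the homogeneous Monge–Ampère equation:
$$
K(\eta,u)=\max_{\sigma\in T}\big(\eta^\top\sigma-G(\sigma,u)\big).
$$
It is convex in $\eta$ and concave in $u$. The set $M(\eta,u)$ of maximizers is the subdifferential of $K$ in $\eta$, and it is upper semicontinuous in $(\eta,u)$. The function $G(\cdot,0)$ is affine on $M(\eta,0)$. Hence $\gamma(\cdot,0)$ takes a single value $\tilde\gamma(\eta)$ there, and $\tilde\gamma$ is continuous. Let $H$ be the open set of $\eta$ with $M(\eta,0)\subset\operatorname{int}T$.

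*Step 1: $\tilde\gamma$ is not locally constant on $H$.* The point $(0,G(0))$ is an extreme point of the epigraph of $G(\cdot,0)$ over $T$. By Lemma A.1(b) there is an exposed point nearby. So $M(\eta_0,0)=\{\sigma_1\}$ for some $\eta_0$ and some $\sigma_1\in\operatorname{int}T$.

Let $c$ be close to $\gamma(\sigma_1,0)$. The level set $\{\sigma\in T:\gamma(\sigma,0)=c\}$ has points near $\sigma_1$. Hence all maximizers of $\eta_0^\top\sigma-G(\sigma,0)$ on this level set lie in $\operatorname{int}T$. Let $\sigma_c$ be one of them.

The objective is concave and Lipschitz, and its directional derivatives at $\sigma_c$ along the level set are nonpositive. So $\sigma_c$ also maximizes it on the tangent hyperplane. Therefore $\sigma_c\in M(\eta_c,0)$ for some $\eta_c=\eta_0+\mu\nabla_\sigma\gamma(\sigma_c,0)$.

We have $\gamma=c$ on the convex set $M(\eta_c,0)$, so this set lies in the tangent hyperplane. The objective is therefore constant on it, and it consists of maximizers on the level set. Thus $\eta_c\in H$ and $\tilde\gamma(\eta_c)=c$. So $\tilde\gamma$ takes uncountably many values on $H$, which has only countably many components.

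Fix a point of $H$ at which $\tilde\gamma$ is not locally constant. Choose an open ball $H_1$ about it, and $\epsilon>0$, such that $M(\eta,u)\subset\operatorname{int}T$ for $\eta\in H_1$ and $\|u\|_2<2\epsilon$.

*Step 2: $K$ is affine in $u$.* For such $(\eta,u)$, let $\sigma$ be an extreme point of $M(\eta,u)$. Then $L(\sigma,u)$ contains no nonzero vector of the form $(v,0)$. Its dimension is at least $j$, so it is a graph over the $u$-space, and $(\sigma,u)\in B_*$. Moving along this graph gives a local affine minorant of $K(\eta,\cdot)$ that is exact at $u$. A concave function with this property at every point is affine. Thus
$$
K(\eta,u)=K_0(\eta)+\sum_{i=1}^ju_iK_i(\eta),
$$
where $K_0$ and all $K_0+\epsilon K_i$ are convex.

Call $\eta\in H_1$ *good* if these $j+1$ convex functions are differentiable at $\eta$. At a good point put $\sigma=\nabla K_0$, $A=(\nabla K_1,\dots,\nabla K_j)$ and $Z=(\sigma,A)$. Then $M(\eta,u)=\{\sigma+Au\}$, and $G(\sigma+Au,u)$ is affine in $u$. Hence $(\sigma,0)\in B_*$ and
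$$
N(\sigma,0)=\{(\xi_\sigma,\xi_u):\ \xi_u+A^\top\xi_\sigma=0\}.\tag{4.3}
$$
By Lemma 11(ii), $Z$ stays as close to $0$ as we wish if $T$ is small enough.

*Step 3: differentiation.* By Lemma A.2, $Z$ has locally bounded variation. Let $\omega$ be the total variation measure of the diffuse part of its derivative. Then $\omega$-almost every point is good. The diffuse part of $D\nabla K_i$ equals $P_i\,\omega$, where each matrix $P_i$ is symmetric and $P_0$ is positive semidefinite.

For a smooth function $F$ of $Z$ and a vector $\xi$, put
$$
\mathcal D_\xi F=dF(Z)[P_0\xi,\dots,P_j\xi].
$$
By the chain rule, if $F(Z)=0$ at all good points, then $\omega$-almost everywhere $\mathcal D_\xi F=0$ for all $\xi$.

The function $\tilde\gamma$ is continuous and nonconstant on $H_1$, and it equals $\gamma(\sigma,0)$ at good points. Its derivative is therefore diffuse and nonzero, and equals $P_0\nabla_\sigma\gamma\,\omega$. So $P_0\nabla_\sigma\gamma\ne0$ on a set of positive $\omega$-measure.

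*Step 4: the bracket.* By hypothesis, the matrix $E_u(\sigma,0)+A^\top E_\sigma(\sigma,0)$ has the same rank at all good points as at $Z=0$. Select a maximal set of rows that are independent at $Z=0$, and let $\Pi(Z)$ be the orthogonal projection onto their kernel. It is smooth near $0$. At good points it projects onto $\{c:Ec\in N\}$.

Put $X=\nabla\gamma(\sigma,0)$ and $Y=E(\sigma,0)\Pi(Z)c$. Both satisfy the equation in (4.3) at good points. Apply $\mathcal D_{X_\sigma}$ to the equation for $Y$, and $\mathcal D_{Y_\sigma}$ to the equation for $X$. The derivative of $A$ contributes $(Y_\sigma^\top P_iX_\sigma)_i$ to the first and $(X_\sigma^\top P_iY_\sigma)_i$ to the second. These are equal by symmetry. Subtracting, we obtain, $\omega$-almost everywhere and for all $c$,
$$
\mathcal D_{X_\sigma}Y-\mathcal D_{Y_\sigma}X\in N(\sigma,0).
$$

Let $v=(P_0X_\sigma,0)$. Then $\mathcal D_{X_\sigma}Y\in(\partial_vE)\Pi c+\operatorname{ran}E$ and $\mathcal D_{Y_\sigma}X\in\operatorname{ran}d^2\gamma$, which gives (4.2). By Step 3 we may choose the point so that $d\gamma(v)=X_\sigma^\top P_0X_\sigma>0$. Rescaling $v$ completes the proof. $\square$

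*Proof of Proposition 10.* It suffices to find, in every nonempty open set, a ball on which the claim holds generically. We start from a ball $B$ given by Lemma 11. We use two elementary facts: a continuous matrix function has constant rank near a point of maximal rank, and its kernel and range are continuous there.

(a) Shrink $B$ so that $\{c:Ec\in N_S\}$ and the right side of (4.2) have constant dimension on $B_*$. Shrink it again so that the same holds for the subspace $W(\theta)$ of all $v\in S$ satisfying (4.2). By Lemma 12, $W\not\subseteq\ker d\gamma$ at some point of $B_*$. By continuity this holds at all nearby points of $B_*$.

(b) Take $S=\mathbb V$. Let $\mathcal G$ be the set of pairs $(\theta,L')$, with $\theta\in B$, that are limits of pairs $(\theta_i,L(\theta_i))$ with $\theta_i\in B_*$. Put
$$
W(\theta,L')=\{v:\partial_vd\gamma(\theta)\text{ vanishes on }L'\}.
$$
Shrink $B$ around a point $\theta_0\in B_*$ at which $\dim W(\theta_0,L(\theta_0))$ is least. By Lemma 11(ii), all of $\mathcal G$ is then close to $(\theta_0,L(\theta_0))$. Since $\dim W$ is upper semicontinuous, it is constant on $\mathcal G$, and $W$ is continuous there.

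If $t$ is adapted on $B$, apply part (a) with $t$ in place of $\gamma$ and with $E=d\gamma$. Since $d\gamma\in N$ and $d^2t=0$, the claim follows.

Otherwise there are $\theta\in B$ and $v\in L(\theta)$ with $t(v)=1$. The function $\gamma$ is constant near $\theta$ on $\theta+L(\theta)$, so $\partial_vd\gamma$ vanishes on $L(\theta)$. Choose $L'$ with $(\theta,L')\in\mathcal G$. Lemma 11(ii) gives $v\in W(\theta,L')$. By continuity, $W\not\subseteq\ker t$ on a nonempty relatively open subset of $B_*$. $\square$

### 4.3 Proofs for General Losses

We first show that $\phi$ must be an exponential polynomial. This step needs only Lemma 8.

**Lemma 13.** Let $\phi$ satisfy Assumption 1 or equal $\phi_{01}$, and let $k=k_\phi(d)<\infty$. Let $\zeta\in\mathbb R^d$ have a smooth, compactly supported density, and put $\phi_\zeta(s)=\mathbb E[\phi(s+\zeta_1)]$. Then the translates of $\phi_\zeta'$ span a space of dimension at most $k+d+2$.

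*Proof.* Fix finitely many numbers $s_i$ and $s_j'$. Let $\nu_i$ be the law of $s_ie_1+\zeta$. Let $b_l$ run over the points $s_j'e_1$ and $s_j'e_1-e_2$. Take $p=1/2$ and the class distributions
$$
\nu_0+\sum_i\alpha_i(\nu_i-\nu_0),\qquad\delta_0+\sum_l\beta_l(\delta_{b_l}-\delta_0),
$$
with $\theta=(\alpha,\beta)$ small and positive. The risk is affine in each of $\alpha$ and $\beta$. Let $\alpha^\top J(w)\beta$ be its bilinear part.

The subspace $L(\theta)\cap\ker dw$ has codimension at most $k+d$. Along a direction $(\dot\alpha,\dot\beta)$ in it, $\gamma_2$ is constant and $\dot w=0$. Differentiating $\nabla_wf=0$ twice gives
$$
\nabla_w^2f\,\ddot w+2\nabla_w(\dot\alpha^\top J\dot\beta)=0 .
$$
Let $a=a_2$ be as in (4.1). Since $\ddot\gamma_2=0$, we get $\dot\alpha^\top(\partial_aJ)\dot\beta=0$.

This quadratic form has rank $2\operatorname{rank}(\partial_aJ)$. A form that vanishes on a subspace of codimension $c$ has rank at most $2c$. So $\operatorname{rank}(\partial_aJ)\le k+d$. The bound persists as $\theta\to0$, where $w=e_1$ and $a^\top e_2>0$.

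Up to a matrix of rank at most two, $\partial_aJ$ has entries $\partial_a\mathbb E[\phi(w^\top(s_ie_1+\zeta-b_l))]$. Subtracting the two columns that belong to $s_j'$ leaves $(a^\top e_2)\,\phi_\zeta'(s_i-s_j')$. Hence every matrix $(\phi'_\zeta(s_i-s_j'))_{i,j}$ has rank at most $k+d+2$. $\square$

*Proof of Theorem 5.* For $\phi_{01}$, the function $\phi'_\zeta$ is nonzero and compactly supported. It has infinitely many translates with disjoint supports, which contradicts Lemma 13. $\square$

*Proof of necessity in Theorem 3.* Let $k=k_\phi(d)<\infty$. By Lemma 13, all matrices $(\phi_\zeta(s_i-s'_j))$ have rank at most $k+d+3$. Letting $\zeta$ concentrate at $0$ gives the same bound for $\phi$. By Lemma A.3,
$$
\phi(s)=\sum_{\lambda\in\Lambda}q_\lambda(s)e^{\lambda s}.
$$
Here $\Lambda\subset\mathbb C$ is finite and contains $0$, the $q_\lambda$ are polynomials of degree at most some $m_0$, and $q_\lambda\neq0$ for $\lambda\ne0$.

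Suppose that (3.1) fails. Then there are two nonzero exponents, or there is one with $q_\lambda$ nonconstant. It follows that, for small $\delta\neq0$,
$$
\phi'(s)\text{ and }\phi'(s-\delta)\text{ are linearly independent modulo polynomials.}\tag{4.4}
$$
Indeed, if $\phi'(s-\delta)-c\phi'(s)$ is a polynomial, comparing coefficients shows that $c=e^{-\lambda\delta}$ and that $q_\lambda$ is constant, for every $\lambda\ne0$.

*Step 1: reduction to $d=2$.* Given a planar distribution in $\mathcal P_\phi$, append $d-2$ independent random signs to positive inputs and zeros to negative inputs. By Jensen's inequality, the new risk at $(w,w')$ is at least $f(w)$. Suppose equality holds at the planar minimizer with $w'\ne0$. Then $\phi$ is affine on an interval of fixed length centred at almost every value of $w^\top(x-x')$. So $f$ is affine near its minimizer, contrary to uniqueness. The new minimizer is therefore unique and equals $(w,0)$. Averaging $\ell$ and $V_r$ over the signs gives $k_\phi(2)\le k$.

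*Step 2: the family.* For $w$ near $e_1$, use the coordinates $s=w^\top x$ and $x_2$ on $\mathbb R^2$. For any vector $v$,
$$
v^\top x=(v_1/w_1)\,s+\bar v\,x_2,\qquad\bar v=v_2-v_1w_2/w_1=w_1\,\partial_v(w_2/w_1).
$$
Let $\mathcal F_i(w)$ be the space of functions $\sum_{l=0}^ix_2^lh_l(s)$, where each $h_l$ is a real exponential polynomial with exponents in $\Lambda$ and coefficients of degree at most $m_0+i+1$.

Choose finitely many points $x^{(\iota)}$ whose values determine the elements of $\mathcal F_{k+2}(e_1)$. They then determine the elements of $\mathcal F_{k+2}(w)$ for $w$ near $e_1$. Let $b$ be a small positive multiple of $e_1$, and put $\delta=w^\top b$. Take $p=1/2$ and the class distributions
$$
\nu_0+\sum_\iota\alpha_\iota(\delta_{x^{(\iota)}}-\nu_0),\qquad(1-t)\delta_0+t\delta_b,
$$
with $\theta=(t,\alpha)$ small and positive. With $t$ frozen, $f$ is the expectation over the positive class of the pointwise loss
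$$
\Phi(w,t;x)=(1-t)\phi(w^\top x)+t\phi(w^\top(x-b)).
$$

Let $S$ be the $\alpha$-space. A function $F$ of $x$ defines the element $[F]=(F(x^{(\iota)})-\int F\,d\nu_0)_\iota$ of $S^*$. On $\mathcal F_{k+2}(w)$, the kernel of $[\cdot]$ consists of the constants.

Put $\gamma=\gamma_2$ and $a=a_2$, so that $\bar a>0$. By (4.1), $d_S\gamma=-[\partial_a\Phi]$. If dots denote derivatives along a direction $v\in\mathbb V$, then
$$
\partial_vd_S\gamma=-\big[\partial_{\dot a}\Phi+\partial_{\dot w}\partial_a\Phi+\dot t\,\partial_t\partial_a\Phi\big].\tag{4.5}
$$
Let $g(s)=(1-t)\phi'(s)+t\phi'(s-\delta)$, which is not a polynomial by (4.4). The coefficient of $x_2$ in $\partial_a\Phi$ is $\bar ag$, so $d_S\gamma\ne0$. The function in brackets in (4.5) lies in $\mathcal F_2(w)$, and its coefficient of $x_2^2$ is $\bar a\,\overline{\dot w}\,g'$.

For $1\le i\le k+1$, let $E_i(\theta)$ map $(h_0,\dots,h_i)$ to $[\sum_lx_2^lh_l(w(\theta)^\top x)]$. If $d\gamma(v)=1$, then $\overline{\dot w}=w_1$. So $(\partial_vE_i)(h_0,\dots,h_i)=[F]$ for some $F\in\mathcal F_{i+1}(w)$ whose coefficient of $x_2^{i+1}$ is $w_1h_i'$.

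Fix a point $\theta$ at which Proposition 10(a) holds for every $E_i$, and Proposition 10(b) holds for the coordinate $t$. Say that $i$ is *attained* if there is $F\in\mathcal F_i(w)$ with $[F]\in N_S(\theta)$ whose coefficient of $x_2^i$ is not a polynomial.

*Step 3: the degree $2$ is attained.* By Proposition 10(b), the element (4.5) lies in $N_S$ for some $v$ with $\dot t=1$. If $\overline{\dot w}\neq0$, we are done. Otherwise $\dot w=cw$ for a scalar $c$. The function in brackets then lies in $\mathcal F_1(w)$, and its coefficient of $x_2$ is
$$
h=\overline{\dot a}\,g+\bar a\Big(\phi'(s-\delta)-\phi'(s)+c\big(sg'(s)-t\delta\phi''(s-\delta)\big)\Big).
$$

The functions $h$ and $g$ are independent modulo polynomials. For $c=0$ this follows from (4.4). For $c\neq0$, fix $\lambda\in\Lambda\setminus\{0\}$. Since $t$ is small, the coefficient of $e^{\lambda s}$ in $sg'$ has degree $\deg q_\lambda+1$. This exceeds its degree in $g$ and in every other term of $h$.

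Now apply (4.2) with $E_1$. It gives $F\in\mathcal F_2(w)$ with $[F]\in N_S$ whose coefficient of $x_2^2$ is $w_1h'+c'g'$ for some scalar $c'$. This is not a polynomial, because $w_1h+c'g$ is not.

*Step 4: induction.* Suppose $i$ is attained, with $2\le i\le k+1$ and leading coefficient $h_i$. By (4.5), $\operatorname{ran}d_S^2\gamma\subseteq\operatorname{ran}E_i$. So (4.2) shows that $i+1$ is attained, with leading coefficient $w_1h_i'$.

Thus $2,\dots,k+2$ are all attained. The corresponding $k+1$ functions have distinct positive degrees in $x_2$, so their images in $N_S(\theta)$ are independent. This contradicts $\dim N(\theta)\le k$. $\square$

*Proof of sufficiency in Theorem 3.* If $q$ is constant, Proposition 2(b) gives a convex equivalent. If $\phi$ is a polynomial, the upper bound in Theorem 6 applies. So let $q$ be nonconstant and $b\lambda\neq0$. Since $\phi\ge0$, we have $b>0$ and $\phi(s)\ge c_0|s|-c_1$ for some $c_0,c_1>0$.

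*Step 1: freezing the moments.* Let $\xi(z)$ list the monomials in $x$ of degree at most $\max\{4,\deg q\}$, each multiplied by each class indicator. Put $m=\mathbb E[\xi(z)]$. By Proposition 2(b), there is a polynomial $\Omega$ with
$$
p(1-p)f(w;\rho)=\Omega(w,m)+b\,\tau_\rho(w)^2 .
$$
By Jensen's inequality, $\tau_\rho(w)\ge\underline\tau(w,m):=\sqrt{p(1-p)}\,e^{\lambda w^\top(\mu_+-\mu_-)/2}$.

Let $\Sigma(m)$ be the covariance matrix of $x$, which is a concave matrix function of $m$. On the convex set where $0<p<1$ and $\Sigma\succ0$, define
$$
e(m)=\|m\|_2^2-\log\det\Sigma(m)-\log\big(p(1-p)\big).
$$
This set contains the moments of every $\rho\in\mathcal P_\phi$, and $e$ has compact sublevel sets. For a function $F$, write $D_F(a',a)=F(a')-F(a)-\nabla F(a)^\top(a'-a)$. Then $D_e(m',m)\ge\|m'-m\|_2^2$.

For $\rho\in\mathcal P_\phi$, let $r(\rho)=(w,c,\tau,m)$, where $w=w(\rho)$, $\tau=\tau_\rho(w)$, and $c$ is the minimizing intercept. Let $\mathcal R$ be the set of all $r(\rho)$.

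On the part of $\mathcal R$ where $e(m)\le T$, both $w$ and $\tau$ are bounded. To see this, let $Y=w^\top(x-x')$, conditioned as in (1.1). We have
$$
\phi(0)\ge f(w)\ge c_0\mathbb E|Y|-c_1,\qquad\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}},\qquad\mathbb EY^2\ge w^\top\Sigma w .
$$
These inequalities bound $w$, and then $b\tau^2\le\phi(0)-\Omega(w,m)$ bounds $\tau$. So we can choose a smooth function $\kappa(m)>0$ with $\kappa(m)\,b\,\underline\tau(w,m)^2\ge4$ on $\mathcal R$.

*Step 2: the loss.* With a function $\chi$ chosen below, put
$$
Q_w(\tau,m)=\exp\big(-\kappa(m)(\Omega(w,m)+b\tau^2)\big),\qquad\Psi_w=Q_w+\chi(e(m)),
$$
$$
\ell(r,z)=-\Psi_w(\tau,m)-\nabla\Psi_w(\tau,m)^\top\Big(\tfrac12e^{y(\lambda w^\top x+c)}-\tau,\ \xi(z)-m\Big).
$$
Let $\rho'\in\mathcal P_\phi$ have moments $m'$, and put $\tau'=\frac12\mathbb E_{\rho'}[e^{y(\lambda w^\top x+c)}]\ge\underline\tau(w,m')$. Then
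$$
R(r,\rho')=D_{\Psi_w}\big((\tau',m'),(\tau,m)\big)-\Psi_w(\tau',m').
$$
The term $-\Psi_w(\tau',m')$ is strictly increasing in $\Omega(w,m')+b\tau'^2$. So it is minimized exactly at the pair $(w,c)$ of $r(\rho')$. Hence $r(\rho')$ is the unique minimizer of the risk, provided the first term is positive whenever $(\tau',m')\neq(\tau,m)$.

*Step 3: positivity.* Let $e(m),e(m')\le T$ and $(\tau',m')\ne(\tau,m)$. We claim that $D_{Q_w}+C(T)\|m'-m\|_2^2>0$ for a nondecreasing function $C>0$. All constants below depend only on $T$.

- We have $Q_w>0$, and $-\partial_\tau Q_w(\tau,m)$ is bounded away from $0$. So $D_{Q_w}>0$ when $\tau'$ exceeds some constant $T_1$.
- On $[\underline\tau(w,m)/2,\,T_1]$, the function $Q_w(\cdot,m)$ is uniformly strongly convex by the choice of $\kappa$. For $\tau'$ in this range, Taylor's formula gives $D_{Q_w}\ge c_2(\tau'-\tau)^2-c_3|\tau'-\tau|\,\|m'-m\|_2-c_3\|m'-m\|_2^2$ with $c_2>0$.
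- If $\tau'<\underline\tau(w,m)/2$, then $\underline\tau(w,m')<\underline\tau(w,m)/2$. So $\|m'-m\|_2$ is bounded away from $0$, while $D_{Q_w}$ is bounded.

The claim follows. Now choose a smooth $\chi$ such that, for all $T\ge\min e$,
$$
\chi'(T)\ge C(T+1),\qquad\chi''(T)\ge2C(T+1)\operatorname{diam}\{e\le T+1\}^2 .
$$
With $e=e(m)$ and $e'=e(m')$, we have $D_{\chi\circ e}=D_\chi(e',e)+\chi'(e)D_e$, and both terms are nonnegative. If $e'\le e+1$, the second is at least $C(e+1)\|m'-m\|_2^2$. Otherwise the first is at least $\frac12\min_{[e'-1,e']}\chi''\ge C(e')\|m'-m\|_2^2$. In both cases $D_{\Psi_w}>0$.

*Step 4: identifiability.* Since $f$ is convex, $r=r(\rho')$ holds exactly when, under $\rho'$,
$$
\mathbb E[\xi]=m,\qquad\mathbb E\big[e^{y(\lambda w^\top x+c)}\mathbb I_{[y=\pm1]}\big]=\tau,\qquad\nabla_w\Omega(w,m)+b\lambda\tau\,\mathbb E\big[yx\,e^{y(\lambda w^\top x+c)}\big]=0 .
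$$
These equations are affine in $\rho'$, and their number equals the dimension of $r$. $\square$

### 4.4 Proofs for Polynomial Losses

*Proof of Theorem 6.* For the upper bound, let $\xi(x)$ list the nonconstant monomials of degree at most $n$. The convex loss $\ell((r_1,r_{-1}),z)=\|r_y-\xi(x)\|_2^2$ is minimized by the class-conditional moments, which determine $f$.

For the lower bound, let $\mathcal S_j$ be the space of homogeneous polynomials of degree $j$ in $x$, and write $s=w^\top x\in\mathcal S_1$.

*Step 1: the family.* Choose a finite set $X\subset\mathbb R^d$ on which no nonzero polynomial of degree at most $n$ vanishes identically. For $M\in\mathcal S_n^*$ there is then a signed measure $\sigma_M$ on $X$, linear in $M$, that acts as $M$ on $\mathcal S_n$ and annihilates all polynomials of lower degree.

Obtain $\nu_+$ from $\nu_0$, and $\nu_-$ from $\delta_0$, by mixing in a small fixed amount of the uniform distribution on $X$. For $\theta=(p,M_+,M_-)$ near $(\frac12,0,0)$, let $\rho_\theta$ restrict to the two classes as
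$$
p\,\nu_++\sigma_{M_+},\qquad(1-p)\,\nu_-+\sigma_{M_-}.
$$
The conditional moments of order less than $n$ are frozen in this family. By Proposition 2(a), there is a fixed function $f_1$ with
$$
f(w;\rho_\theta)=f_1(w)+c_n\Big\langle\frac{M_+}{p}+\frac{M_-}{1-p},\ s^n\Big\rangle.\tag{4.6}
$$

Elements of $\mathbb V^*$ are triples $(c,F_+,F_-)\in\mathbb R\times\mathcal S_n\times\mathcal S_n$. By (4.1),
$$
d\gamma_i=\Big(\ast,\ \frac{F_i}{p},\ \frac{F_i}{1-p}\Big),\qquad F_i=-nc_n(a_i^\top x)s^{n-1}.
$$
The forms $F_2,\dots,F_d$ are independent. After shrinking $U$, we can therefore fix directions $v_2,\dots,v_d$, changing only $M_+$, such that the matrix $(d\gamma_l(v_i))$ is close to the identity on $U$. Then $w,\partial_{v_2}w,\dots,\partial_{v_d}w$ is a basis of $\mathbb R^d$.

*Step 2: differentiating in $p$.* Define
$$
\mathcal A(\theta)=\{pF_+-(1-p)F_-:\ (c,F_+,F_-)\in N(\theta)\}\subseteq\mathcal S_n .
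$$
The $d-1$ independent elements $d\gamma_i$ of $N(\theta)$ are mapped to zero, so
$$
\dim N(\theta)\ge\dim\mathcal A(\theta)+d-1.\tag{4.7}
$$
Apply Proposition 10(b) to $\gamma_i$ and the coordinate $p$. For generic $\theta$, the space $N(\theta)$ contains an element
$$
\Big(\ast,\ \frac{\dot F_i}{p}-\frac{F_i}{p^2},\ \frac{\dot F_i}{1-p}+\frac{F_i}{(1-p)^2}\Big).
$$
Its image in $\mathcal A(\theta)$ is $-F_i/(p(1-p))$. Hence, generically,
$$
(a_i^\top x)s^{n-1}\in\mathcal A(\theta),\qquad2\le i\le d.\tag{4.8}
$$
By Lemma A.4, we can fix $p$ so that (4.8) holds generically in the corresponding slice of $U$. We restrict $G$ to this slice.

*Step 3: differentiating in $w$.* Let $S_0=\{(0,pC,-(1-p)C):C\in\mathcal S_n^*\}$. By (4.6), $w$ is constant along $S_0$, and by definition $N_{S_0}=\mathcal A$.

For $S=\mathbb Rv_i\oplus S_0$, identify $S^*$ with $\mathbb R\times\mathcal S_n$. The element $d_S\gamma_i$ is nonzero and lies in $\mathbb R\times\{0\}$, which also contains $\operatorname{ran}d_S^2\gamma_i$. In particular $N_S=\mathbb R\times\mathcal A$.

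Apply Proposition 10(a) to $\gamma_i$ and the map $E:q\mapsto(0,s^{n-j}q)$ on $\mathcal S_j$, for each $1\le j<n$. The direction it provides has a nonzero $v_i$-component. So, generically in the slice,
$$
s^{n-j}q\in\mathcal A\quad\Longrightarrow\quad\big((\partial_{v_i}w)^\top x\big)\,s^{n-j-1}q\in\mathcal A+s^{n-j}\mathcal S_j.\tag{4.9}
$$

*Step 4: counting.* Fix a point where (4.8) and (4.9) hold for all $i$ and $j$. Let $\mathcal A_j$ be the image of $\{q\in\mathcal S_j:s^{n-j}q\in\mathcal A\}$ in the quotient $\mathcal S_j/s\mathcal S_{j-1}$.

Since $w,a_2,\dots,a_d$ is a basis, (4.8) says that $\mathcal A_1$ is the whole quotient. By (4.9), $\mathcal A_{j+1}$ contains the product of $\mathcal A_j$ with each form $(\partial_{v_i}w)^\top x$, and these forms span $\mathcal S_1$ modulo $s$. By induction, every $\mathcal A_j$ with $1\le j\le n$ is the whole quotient. Therefore
$$
\dim\mathcal A\ge\sum_{j=1}^n(\dim\mathcal S_j-\dim\mathcal S_{j-1})=\binom{d+n-1}{n}-1 .
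$$
Together with (4.7) and Lemma 8, this proves the lower bound. $\square$

## 5 Conclusion

We determined when the best linear ranker can be computed by minimizing one convex or identifiable pointwise loss. Among non-increasing convex losses, the equivalence between AdaBoost and RankBoost is the only one of its kind. For the square loss an equivalent exists but needs order $d^2$ parameters. A method with $O(d)$ parameters must therefore go beyond a single pointwise minimization, for instance through pairs, a dual variable or plug-in estimates.

Several questions remain. The bounds in Theorem 6 differ by a factor of about two. For a nonconstant polynomial plus an exponential, our surrogate is identifiable, and we do not know whether a convex one exists or how many parameters are needed. Finally, our results concern exact recovery, and it would be useful to know how many parameters recover the optimal direction to a given accuracy.

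## Appendix A Lemmas

We use the following classical results.

**Lemma A.1** (Rockafellar, 1970, Theorems 23.8 and 18.6).

(a) If finitely many proper convex functions have the same effective domain, the subdifferential of their sum is the sum of their subdifferentials.

(b) Every extreme point of a closed convex set in $\mathbb R^m$ is a limit of exposed points.

**Lemma A.2** (Evans and Gariepy, 1992, Section 6.3; Anderson and Klee, 1952; Ambrosio et al., 2000, Proposition 3.92 and Theorem 3.96).

(a) The gradient of a convex function on an open subset of $\mathbb R^m$ has locally bounded variation. Its derivative is a symmetric positive semidefinite matrix measure. The gradient is continuous on the set where it exists, and the complement of that set is $\sigma$-finite for the Hausdorff measure $\mathcal H^{m-1}$.

(b) Let $Z$ have locally bounded variation. Its *diffuse derivative* $\tilde DZ$, the sum of the absolutely continuous and Cantor parts of $DZ$, is the restriction of $DZ$ to the complement of the jump set. It vanishes on sets that are $\sigma$-finite for $\mathcal H^{m-1}$. If $F$ is $C^1$ and Lipschitz, then $F\circ Z$ has locally bounded variation and $\tilde D(F\circ Z)=\nabla F(\tilde Z)\tilde DZ$, where $\tilde Z$ is the approximate limit of $Z$.

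**Lemma A.3** (Anselone and Korevaar, 1964). If the translates of a continuous function on $\mathbb R$ span a finite-dimensional space, then the function is a finite sum of polynomials times complex exponentials.

**Lemma A.4** (Kuratowski–Ulam; see Oxtoby, 1980, Chapter 15). If $A\subset\mathbb R\times\mathbb R^m$ is meagre, then $\{y:(p,y)\in A\}$ is meagre for all $p$ outside a meagre set.
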